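# Optimal Guidance of Diffusion Models from Cross-Entropy Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discriminators and classifiers that guide diffusion models are trained with cross-entropy, although a nearly optimal cross-entropy does not control their gradients. We determine what this loss guarantees when the sampler may use the network in any way. Let $\varepsilon$ be the excess cross-entropy at each noise level, and let $D=\frac d2\log(1+1/\tau)$, where $d$ is the dimension and $\tau$ the final noise variance. We prove that the best worst-case total variation error achievable with $Q$ queries is asymptotically
$$\min\{1,\;2D\varepsilon/\log^2Q\},$$
including the constant $2$. Polynomially many queries therefore suffice exactly when $\varepsilon=O(\log^2D/D)$. The lower bound holds for smooth networks and for samplers that see all their derivatives. The upper bound is attained by a gradient-free branching sampler and needs no smoothness. If one-way permutations exist, guidance remains hard for explicit polynomial-time models. The same law governs classifier-guided language models.

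## 1 Introduction

A pre-trained diffusion model is often corrected by a second network. In classifier guidance, this network predicts a label from a noisy sample [4]. In discriminator guidance, it separates real samples from generated ones [11]. In both cases it is trained with cross-entropy, its output estimates a density ratio, and the gradient of the log-ratio is added to the score.

Verine et al. [17] showed that this procedure can fail: a discriminator with nearly optimal cross-entropy can oscillate, and following its gradient can then make the model arbitrarily bad. They proposed to train the gradient directly. Sahu et al. [15] later showed that cross-entropy does control the gradient of a sufficiently smooth classifier, with a bound that is informative when the excess loss is below roughly $d^{-2}$.

Both works study one sampler, the one that follows the gradient. They leave open **whether the fault lies with the loss or with the sampler**. Oscillations might be removed by smoothing, or avoided by particle methods that never differentiate the network. We settle this question with matching bounds over all samplers:

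- Theorem 1 constructs smooth discriminators and classifiers with excess cross-entropy $\varepsilon$ at every noise level for which every sampler needs about $\exp\sqrt{2D\varepsilon}$ queries. Training the gradient to the same accuracy gives polynomial cost, so the two losses are separated by a factor that can reach $\exp(d^{1/2-o(1)})$.
- Theorem 2 shows, assuming one-way permutations, that guidance is also hard when the model and classifier are explicit polynomial-time programs and $\varepsilon=O(d^{-c})$.
- Theorem 3 gives a sampler that works with any measurable network. It has polynomial cost up to $\varepsilon\approx\log^2D/D$, and for classifier guidance it tolerates an inexact pre-trained model.
- Theorem 4 combines these bounds into the exact trade-off $2D\varepsilon/\log^2Q$. Theorem 5 proves the same formula for autoregressive models.

**Notations:** The target, pre-trained and generated distributions are $P$, $\widehat P$ and $\widetilde P$. An index $t$ indicates the noise level, and lower-case letters are densities. We write $\varphi_t$ for the density of $\mathcal N(0,tI_d)$ and $a_+=\max(a,0)$. Logarithms are natural unless stated otherwise, and $C$ denotes a universal constant.

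## 2 Related Works

Three lines of work bear on our question.

- **Guidance by gradients:** Besides the counterexamples of [15, 17], the closest result is the positive theorem of Sahu et al. [15]. Under bounds on the first two derivatives of the classifier, it gives a squared guidance error $\widetilde O(d\sqrt\varepsilon/\pi(y))$ for a label of prior probability $\pi(y)$. It uses one trajectory and controls the Kullback–Leibler divergence. Our upper bound uses many trajectories and controls total variation on average over labels. In exchange, it needs no smoothness, is linear in $\varepsilon$, and does not depend on the number of labels. Husain et al. [9] study refinement in integral probability metrics.

- **Guidance by particles:** Rohatgi et al. [14] and Golowich et al. [5] analyze backtracking and sequential Monte Carlo with imperfect value functions. For $N$ steps with bounded likelihood ratios and Kullback–Leibler errors $\varepsilon$, the coverage bound of [5] gives an error of order $N\varepsilon/\log Q$. Their lower bound for myopic particle methods is logarithmic in $N$. We expect that their filter, run on blocks of steps and combined with our Lemma 2, would recover the order of our exponent. Our sampler also attains the optimal constant. It is a form of splitting [10], driven by a running maximum as in the "max" potential of Singhal et al. [16]. Its analysis uses a truncated second moment, as in [3, 5].

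- **Lower bounds:** Xun and Price [18] use random codebooks of unknown size to prove an $\widetilde\Omega(\sqrt d)$ bound for score queries. We borrow their idea that a codebook is informative only in a narrow range of noise levels. Our codebooks are public and only their labels are hidden, which leads to superpolynomial bounds. Gupta et al. [6] derive the hardness of diffusion posterior sampling from one-way functions. Theorem 2 follows their idea, but must also hand the sampler a nearly optimal classifier at every noise level. We achieve this through channel polarization [1, 7].

## 3 Background on Guided Diffusion Models

### 3.1 Diffusion Process

Let $X_t=X_0+B_t$, where $B$ is a standard Brownian motion in $\mathbb R^d$. The clean distributions $P$ and $\widehat P$ are supported in the ball $\|x\|^2\le d$, which contains $[-1,1]^d$. We assume nothing else about them. Generation stops at a variance $\tau>0$, so the goal is to sample from $P_\tau$. We measure time by the capacity of the Gaussian channel:
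$$I(t)=\frac d2\log\Big(1+\frac1t\Big),\qquad D=I(\tau).$$
During generation, $I$ increases from $0$ to $D$.

### 3.2 Discriminator and Classifier Guidance

For a probability density $p$ and a function $f\ge0$, let
$$\mathrm{KL}(p\|f)=\int\big(p\log(p/f)-p+f\big).$$

**Discriminator guidance.** A discriminator with logit $\log\rho_t(x)$ estimates the ratio $p_t/\hat p_t$. With $\nu$ generated samples per real sample, its cross-entropy is [8]
$$\mathbb E_{P_t}\log(1+\nu/\rho_t)+\nu\,\mathbb E_{\widehat P_t}\log(1+\rho_t/\nu).$$
The loss of [11, 17] is the case $\nu=1$. Differentiating in $\rho_t$ shows that the excess over the minimum is
$$\varepsilon_t^{\nu}=\mathbb E_{\widehat P_t}\int_{p_t/\hat p_t}^{\rho_t}\frac{u-p_t/\hat p_t}{u}\cdot\frac{\nu}{u+\nu}\,du .$$
As $\nu\to\infty$, this increases to
$$\varepsilon_t=\mathrm{KL}(p_t\,\|\,\rho_t\hat p_t),\tag{1}$$
which is our measure of error. Since $\varepsilon_t^\nu\le\varepsilon_t$, our lower bounds hold for every $\nu$. Conversely, $\varepsilon_t\le(1+K/\nu)\varepsilon^\nu_t$ when the true and estimated ratios are at most $K$.

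**Classifier guidance.** Here $X_0\sim\widehat P$ has a label $Y$ with a known prior $\pi>0$ on a finite set. The set may be exponentially large, as it is for captions. The target is the conditional law $P^y$. Let $h_t(y|x)$ be the posterior of $Y$ given $X_t=x$. A classifier $\hat h_t$ defines ratios $\rho^y_t=\hat h_t(y|\cdot)/\pi(y)$, with errors $\varepsilon_t(y)$ given by (1). Their average is exactly the excess multiclass cross-entropy:
$$\varepsilon_t=\sum_y\pi(y)\varepsilon_t(y)=\mathbb E\log\frac{h_t(Y|X_t)}{\hat h_t(Y|X_t)}.\tag{2}$$
In this setting, all sampling errors are averaged over $y\sim\pi$.

### 3.3 Samplers

A *$Q$-query sampler* is a randomized algorithm that knows $\widehat P$ and, for classifier guidance, $\pi$ and $y$. It chooses at most $Q$ points $(x,t)$ adaptively, with $t\ge\tau$. At each it receives $\rho_t(x)$, or the whole vector $\hat h_t(\cdot|x)$, together with all derivatives that exist there. Its computation is unrestricted. This covers gradient guidance with any weights, smoothing, rejection, particle filters and backtracking.

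## 4 Limits of the Cross-Entropy for Every Sampler

**Accurate, smooth networks that do not help.** Our first result shows that changing the sampler cannot repair the loss.

**Theorem 1.** *Let $D$ exceed a universal constant, let $2\le L\le\exp(D^{2/3})$ be an integer, and let $\alpha\in[0,1]$. Put*
$$\varepsilon_L^*=(1+CD^{-1/4})\,\frac{\log^2L+C\log(LD)}{2D}.$$
*For every $Q$-query sampler, there is an instance with $L$ equiprobable labels and a $C^\infty$ classifier such that $\varepsilon_t(y)\le\alpha\varepsilon^*_L$ for all $t\ge\tau$ and all $y$, and*
$$\mathrm{TV}(P_\tau,\widetilde P)\ge\alpha-\frac{15}{\sqrt D}-\frac{6(Q+1)}L .$$
*For $\alpha=1$, the instance also satisfies $\mathrm{KL}(P_\tau\|\widehat P_\tau)\le\log L$ and*
$$\mathrm{KL}(P_\tau\|\widetilde P)\ge\Big(1-\frac{15}{\sqrt D}\Big)\log\frac{L}{6(Q+1)}-\log 2 .$$
*The same statements hold for discriminator guidance, with a $C^\infty$ discriminator.*

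*Sketch of proof.* The full proof is in Appendix A.2. The model is a mixture of random codebooks whose codewords carry random labels. The classifier reports a label once a single codeword dominates the posterior, and is uniform before. A query therefore reveals at most one label, and finding a given label takes about $L$ queries.

Along a true trajectory, the posterior odds of the correct codeword grow by about a factor $e$ per unit of $I$. The classifier is wrong while these odds climb from $1/L$ to $1$, and meanwhile its error rises from $0$ to $\log L$. The total error is the area $\frac12\log^2L$ of a triangle. Mixing codebooks of all sizes spreads this area evenly over $[0,D]$. ∎

**Explicit models.** Random codebooks have no short description. The difficulty nevertheless persists for efficient models whose code is public. A *one-way permutation* is a polynomial-time family of permutations of $\{0,1\}^J$ that every randomized polynomial-time algorithm inverts, at a uniform point, with probability $o(1)$.

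**Theorem 2.** *Assume that a one-way permutation exists. There are $c>0$ and classifier guidance instances with $X_0\in\{\pm1\}^d$, $d\to\infty$, such that:*

1. *the exact density $\hat p_t$, its score and the classifier can be evaluated with $\mathrm{poly}(d)$ arithmetic operations, comparisons and exponentials;*
2. *$\varepsilon_t=O(d^{-c})$ uniformly in $t>0$;*
3. *for each fixed $\tau$, every polynomial-time sampler has $\mathrm{TV}(P_\tau,\widetilde P)\ge1-e^{-1/(2\tau)}-o(1)$.*

*Sketch of proof.* See Appendix A.3. We encode a secret so that, at each noise level, it is with high probability either almost invisible or almost determined. Its image under the permutation is the label. In both regimes the optimal prediction is easy to approximate, but generating a sample with a prescribed label inverts the permutation. ∎

**Interpretation.**

- Take $\alpha=1$ and $\log L\le\sqrt D$ in Theorem 1. Then no sampler lowers the divergence of the pre-trained model by more than $\log(Q+1)+O(1)$. Reaching the target takes about $L$ queries, as it would with plain rejection sampling.
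- The excess of the gradient loss of [17] is the $L^2$ score error of the guided model. If this error is $\varepsilon$, with the weights of the sampling grid, then $\widetilde O(d/\varepsilon)$ steps give divergence $\widetilde O(\varepsilon)$ [2]. For fixed $\tau$ and $\varepsilon=1/\log d$, that loss thus costs $\widetilde O(d)$ queries, while cross-entropy costs $\exp(d^{1/2-o(1)})$.

## 5 Guidance by Record Splitting

### 5.1 Proposed Sampler

A particle filter can lose a good trajectory because of a single underestimate. We therefore never discard a particle. Instead, we split a particle whenever its potential sets a new record. A good trajectory is then lost only after a long run of underestimates, which cross-entropy penalizes quadratically.

Draw $U$ uniformly in $(0,1)$. Let $t_1>\dots>t_{N-1}$ be the levels with $I(t_k)=U+k-1<D$, and put $t_0=\infty$ and $t_N=\tau$. Thus $N\le D+2$. The sampler uses a Markov chain $R$ on this grid and potentials $V_k$:

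- For classifier guidance, $R$ is the pre-trained unconditional sampler, and $V_k=\hat h_{t_k}(y|\cdot)/\pi(y)$. We assume that $R$ has positive transition densities. Let $\eta$ be the total variation distance between its path law and that of the exact reverse process, averaged over $U$.
- For discriminator guidance, $R$ is the exact reverse process of $X_0\sim\mathcal N(0,I_d)$, which has explicit Gaussian transitions. We take $V_k=\rho_{t_k}\hat p_{t_k}/\varphi_{1+t_k}$ and $\eta=0$.

> **Algorithm 1: Record splitting**
>
> 1. Input: the chain $R$, the potentials $V_k$, an initial population $M$ and a budget $Q$.
> 2. Draw $M$ independent particles at level $1$ from $R$. Set $W_0=1$.
> 3. For $k=1,\dots,N-1$ and each particle $z_k$ at level $k$:
>    - let $W_k$ be the smallest power of two that is at least $\max\{W_{k-1},V_k(z_k)\}$;
>    - draw $W_k/W_{k-1}$ independent children from $R(\cdot\,|z_k)$, each inheriting $W_k$.
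> 4. Output a particle $z_N$ with probability proportional to $V_N(z_N)/W_{N-1}$.
>
> If the budget would be exceeded, or all final weights vanish, output an arbitrary point.

The guarantee involves only the final error $\varepsilon_\tau$ and the time-averaged loss
$$\bar\varepsilon=\frac1D\int_\tau^\infty\varepsilon_t\,|I'(t)|\,dt .$$

**Theorem 3.** *Let $D\ge2$, $\xi\in(0,1)$ and $\log Q\ge C\log(D/\xi)$. There is a choice of $M$, depending only on $D$, $\xi$ and $Q$, with the following property. For every measurable discriminator or classifier with $\bar\varepsilon,\varepsilon_\tau\le1$, Algorithm 1 satisfies*
$$\mathrm{TV}(P_\tau,\widetilde P)\le\left(2+C\sqrt{\frac{\log(D/\xi)}{\log Q}}\right)\frac{D\bar\varepsilon}{\log^2Q}+3\sqrt{\varepsilon_\tau}+3\eta+\xi .$$

*Sketch of proof.* See Appendix A.4. The population represents every target trajectory along which the true ratio stays below about $Q$ times the current record. Up to a small slack, the logarithm of the true ratio grows by at most one per unit of $I$. To get ahead of the record by $\log Q$, it must have exceeded the estimate throughout a triangle of area $\frac12\log^2Q$. The expected area available is $D\bar\varepsilon$, and Markov's inequality concludes. ∎

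### 5.2 Practical Considerations

- **Access to the model.** For classifier guidance, the algorithm only runs the unconditional sampler and evaluates the classifier. The model error $\eta$ is not multiplied by the number of particles. For discriminator guidance, it also evaluates $\hat p_t$. This is available from the probability flow equation [12] under the assumption of [17] that the learned score is $\nabla\log\hat p_t$.
- **Training.** The time weighting that enters the bound is $|I'(t)|\propto1/(t(1+t))$. The balanced loss $\nu=1$ is insensitive to errors in large ratios [13], so controlling (1) calls for $\nu$ comparable to those ratios.

## 6 The Optimal Trade-off Between Loss and Computation

### 6.1 Diffusion Models

Let $\mathrm{Err}(\varepsilon,Q)$ be the infimum, over $Q$-query samplers, of the worst total variation error over instances with $\sup_{t\ge\tau}\varepsilon_t\le\varepsilon$.

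**Theorem 4.** *Let $D\to\infty$ and $\varepsilon\to0$. For both discriminator and classifier guidance, if $\log Q/\log D\to\infty$, then*
$$\mathrm{Err}(\varepsilon,Q)=\min\Big\{1,\frac{2D\varepsilon}{\log^2Q}\Big\}+o(1).\tag{3}$$
*Moreover, fix $\delta\in(0,1)$ and let $Q^*$ be the least budget with $\mathrm{Err}\le\delta$.*

- *If $D\varepsilon/\log^2D$ is bounded, then $Q^*\le D^{O(1)}$.*
- *If $D\varepsilon/\log^2D\to\infty$, then $\log Q^*=(1+o(1))\sqrt{2D\varepsilon/\delta}$.*

*Proof.* Theorem 3 with $\xi=1/D$ and $\eta=0$ gives the upper bound in (3). If $\log Q>D^{2/3}/2$, the right side of (3) is $o(1)$ and there is nothing more to prove. Otherwise take $L=\lceil D\rceil Q$, so that $\varepsilon_L^*=(1+o(1))\log^2Q/(2D)$. Theorem 1 with $\alpha=\min\{1,\varepsilon/\varepsilon_L^*\}$ gives the lower bound.

The first bullet follows from Theorem 3 with $Q$ a large fixed power of $D$. For the second, apply (3) with $\log Q=(1\pm c)\sqrt{2D\varepsilon/\delta}$ for any fixed $c\in(0,1)$, and use monotonicity in $Q$. ∎

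### 6.2 Autoregressive Models

Let $X\in\Sigma^N$ be a sequence with a known law and a label $Y$. A query returns a classifier's prediction $\hat h_k(\cdot|x_{1:k})$ on any prefix. Suppose that its excess cross-entropy is at most $\varepsilon$ for each $k\le N$. The target is the law of $X$ given $Y=y$.

**Theorem 5.** *Put $D=N\log|\Sigma|$, where $|\Sigma|\ge2$. If $N\to\infty$, $\varepsilon\to0$ and $\log Q/\log(N|\Sigma|)\to\infty$, then (3) holds in this setting, and Algorithm 1 attains it.*

The proof is in Appendix A.5. It needs no bound on per-token likelihood ratios, and the lower bound allows arbitrary lookahead and backtracking.

## 7 Conclusion and Discussion

Whether cross-entropy suffices for guidance depends on how its excess compares with $\log^2D/D$. Below this threshold, a different sampler removes the failures of gradient guidance at polynomial cost. Above it, no sampler does, and a stronger objective such as that of [17], or additional structure, is necessary.

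These are worst-case results, and we report no experiments. We have not optimized the polynomial cost of Algorithm 1, which is far above that of a single guided trajectory. For discriminators, the matching upper bound concerns the error (1) and transfers to the balanced loss only under bounded ratios. It remains to identify properties of natural data that exclude the abrupt transitions used in our lower bounds.

## A Mathematical Supplementary

### A.1 Elementary Inequalities

If $\varepsilon=\mathrm{KL}(p\|f)$, then
$$\mathbb E_p\big(\log(p/f)-1\big)_+\le\varepsilon,\qquad \int f\le2+2\varepsilon,\qquad \|p-f\|_1\le3\sqrt\varepsilon\ \text{ if }\varepsilon\le1.\tag{4}$$
The first bound follows from $(x-1)_+\le x-1+e^{-x}$. For the second, put $z=\int f$. Jensen's inequality gives $\varepsilon\ge z-1-\log z\ge z/2-\log2$. For the third, $\log x\le x-1$ gives $\|\sqrt p-\sqrt f\|_2^2\le\varepsilon$. The Cauchy–Schwarz inequality then gives $\|p-f\|_1\le\sqrt\varepsilon(2+\sqrt\varepsilon)$.

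### A.2 Proof of Theorem 1

If $6(Q+1)>L$, the lower bounds are trivial, and any realization in the event $\mathcal G$ constructed below proves the theorem. We assume $6(Q+1)\le L$ when bounding the sampler.

**Construction.** Put
$$\beta=1/D,\qquad j_0=\lceil D^{3/4}\rceil,\qquad m=\Big\lfloor\frac{D-3D^{3/4}}{\log2}\Big\rfloor .$$
For $1\le j\le m$, book $j$ has $n_j=L2^{j_0+j}$ indices, each of weight $w_a=1/(mn_j)$. Fix labels $y(a)$ so that each label occurs equally often in each book. For large $D$,
$$w_a\ge\exp(-D+2D^{3/4})\quad\text{for all }a.\tag{5}$$

Draw codewords $c_a$ independently from $\mathcal N(0,I_d)$ conditioned on $\|c\|^2\le d$. This event has probability at least $1/2$, so the codeword density is at most $2\varphi_1$. Draw an index $A$ with law $w$, and set $X_0=c_A$ and $Y=y(A)$. Then $Y$ is uniform and $P^y\le L\widehat P$, so $\mathrm{KL}(P^y_\tau\|\widehat P_\tau)\le\log L$.

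Let $q_a=q_a(x,t)$ be the posterior probability of $A=a$ given $X_t=x$. Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,2/3]$ and $1$ on $[3/4,1]$. Define
$$\hat h_t(y|x)=\frac1L+(1-\beta)\sum_a\chi(q_a)\Big(\mathbf 1_{y(a)=y}-\frac1L\Big).$$
At most one term of the sum is nonzero. Hence $\hat h_t$ is a smooth probability vector with entries at least $\beta/L$.

By the *unordered books* we mean the set of codewords in each book, without indices. They determine $\widehat P$. Given them, exchangeability shows that the books carry independent, uniformly random balanced labelings.

**The expected error.** Fix $t$. Expectations in this step include the codewords. By symmetry among labels and (2),
$$\mathbb E\,\varepsilon_t(y)=\mathbb E\log\big(h_t(Y|X_t)/\hat h_t(Y|X_t)\big)\quad\text{for every }y.$$
Write $q=q_A(X_t,t)$ and $O=q/(1-q)$.

If $q\ge3/4$, then $\hat h_t(Y|X_t)\ge1-\beta$, so the log-ratio is at most $2\beta$.

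Suppose $q<3/4$. Condition on the unordered books, $X_0$ and $X_t$. Any other codeword has the label of $X_0$ with probability at most $1/L$. By Jensen's inequality, the conditional mean of $\log h_t(Y|X_t)$ is at most $\log(q+1/L)$. Also $\hat h_t(Y|X_t)\ge1/L$, unless an index other than $A$ has posterior above $2/3$. In that case $\hat h_t(Y|X_t)\ge\beta/L$, and that case has probability
$$\mathbb E\sum_a(1-q_a)\mathbf 1_{q_a>2/3}=\mathbb E\big[O^{-1}\mathbf 1_{O>2}\big].$$
Therefore
$$\mathbb E\,\varepsilon_t(y)\le2\beta+\mathbb E\,g(O),\qquad g(o)=\log(1+Lo)\mathbf 1_{o<3}+\frac{\log D}{o}\mathbf 1_{o>2}.\tag{6}$$

We now realize the law of $O$ differently. Draw a codeword $c$ and $X\sim\mathcal N(c,tI_d)$. Independently, draw a complete family of books, with noised mixture density $S$. Draw $j$ uniformly from $\{1,\dots,m\}$ and delete a uniformly chosen codeword from book $j$, leaving a sum $S_-$. Then $O$ has the law of $\varphi_t(X-c)/(mn_jS_-(X))$.

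Given $X$, the books and $j$, the deleted term has mean at most $S(X)/n_j$. So, outside an event of probability $2/n_1$, we have $S(X)/2\le S_-(X)\le S(X)$, and
$$O\in[2^{-j}T,\,2^{1-j}T],\qquad T=\frac{\varphi_t(X-c)}{mL2^{j_0}S(X)} .$$
The variable $T$ is independent of $j$. We sum the supremum of $g$ over these dyadic intervals. The second term of $g$ contributes at most $2\log D$. The first contributes at most
$$\sum_{i\ge0}\log(1+6L2^{-i})\le\log(1+6L)+\frac1{\log2}\int_0^{6L}\frac{\log(1+u)}u\,du\le\frac{\log^2L}{2\log2}+C\log L .$$
The exceptional event contributes $2\|g\|_\infty/n_1\le\beta$. Since $m\log2=D(1-O(D^{-1/4}))$, inequality (6) yields, for a suitable $C$ in the definition of $\varepsilon_L^*$,
$$\mathbb E\,\varepsilon_t(y)\le\varepsilon_L^*-3\beta\qquad\text{for all }t,y.\tag{7}$$

**All noise levels and labels at once.** Both $h=h_t(y|x)$ and $\hat h=\hat h_t(y|x)$ are $C$-Lipschitz functions of the posterior vector $\mathbf q=(q_a)$ in $\ell_1$. Hence
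$$\Psi_y(\mathbf q)=L\Big[h\log\frac{h+\beta/L}{\hat h}-h+\hat h\Big]$$
is bounded by $K=CL^2D$ and is $K$-Lipschitz. For a joint law $\mu$ of an index and a point, let $F_y(\mu)$ be the mean of $\Psi_y$ at the posterior of the index. If $\mu_t$ is the law of $(A,X_t)$ given the codewords, then
$$\varepsilon_t(y)\le F_y(\mu_t)\le\varepsilon_t(y)+\beta.$$
If $\mu$ and $\mu'$ have point marginals $p$ and $p'$, then
$$|F_y(\mu)-F_y(\mu')|\le K\|p-p'\|_1+K\int p\,\|\mathbf q-\mathbf q'\|_1\le3K\|\mu-\mu'\|_1.\tag{8}$$
Replacing $c_a$ changes $\mu_t$ by at most $2w_a$ in $L^1$. The Efron–Stein inequality therefore gives $\operatorname{Var}F_y(\mu_t)\le18K^2/n_1$.

The functional $F_y$ is unchanged if $X_t$ is multiplied by $u=(1+t)^{-1/2}$. The components then become $\mathcal N(uc_a,(1-u^2)I_d)$. Their Fisher information in $u$ is
$$\frac{\|c_a\|^2}{1-u^2}+\frac{2du^2}{(1-u^2)^2}\le\frac{2d}{(1-u^2)^2}.$$
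Speed in $L^1$ is at most the square root of the Fisher information. The endpoint $u_\tau$ satisfies $1-u_\tau^2=e^{-2D/d}$. So the rescaled curve $(\mu_t)_{t\ge\tau}$ has length at most
$$\sqrt{2d}\,\operatorname{artanh}u_\tau\le\sqrt{2d}\,\big(\sqrt{2D/d}+D/d\big)\le4D.$$

It therefore has a deterministic net of $O(KD^2)$ noise levels with mesh $\beta/(3K)$. Apply Chebyshev's inequality with deviation $\beta$ at each net point and for each label. The total failure probability is $O(LK^3D^4/n_1)=o(1)$, because $L\le\exp(D^{2/3})$ and $n_1\ge2^{D^{3/4}}$. By (7) and (8), the event
$$\mathcal G=\{\varepsilon_t(y)\le\varepsilon_L^*\text{ for all }t\ge\tau\text{ and all }y\}$$
has probability $1-o(1)$.

**The target can be decoded.** Call $a$ *dominant* at $(x,t)$ if $q_a(x,t)>1/2$. Let $\mathcal D_y$ be the set of $x$ at which, for $t=\tau$, there is a dominant index with label $y$. Write $X_\tau=X_0+\sqrt\tau\zeta$ and
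$$\imath=\log\frac{\varphi_\tau(X_\tau-X_0)}{\varphi_{1+\tau}(X_\tau)}=D+\frac12\Big(\frac{\|X_\tau\|^2}{1+\tau}-\|\zeta\|^2\Big).$$
For an unconditioned Gaussian $X_0$, this has mean $D$ and variance $d/(1+\tau)\le2D$. Conditioning at most doubles probabilities, so $\mathbb P(\imath<D-D^{3/4})\le4/\sqrt D$.

The sum $\sum_{a\ne A}w_a\varphi_\tau(X_\tau-c_a)/\varphi_{1+\tau}(X_\tau)$ has mean at most $2$. It is thus below $\exp(D^{3/4})$ except with probability $2\exp(-D^{3/4})$. Outside these two events, (5) shows that $A$ is dominant. By symmetry among labels,
$$\mathbb E\,P^y_\tau(\mathcal D_y^c)\le5/\sqrt D.\tag{9}$$

**The sampler cannot find the label.** For general $\alpha$, use the targets $(1-\alpha)\widehat P+\alpha P^y$ and the classifier $(1-\alpha)/L+\alpha\hat h$. The model $\widehat P$ is unchanged. By joint convexity of KL, all errors on $\mathcal G$ are at most $\alpha\varepsilon^*_L$.

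Give the sampler the unordered books. At each query, reveal the label of the dominant codeword, if there is one. This determines the classifier in a neighborhood of the query, and hence all its derivatives. Treat the output as one more query at level $\tau$.

Given at most $Q$ revealed labels, a new codeword of book $j$ has label $y$ with probability at most $(n_j/L)/(n_j-Q)\le2/L$. Therefore
$$\mathbb E\,\widetilde P^y(\mathcal D_y)\le2(Q+1)/L.\tag{10}$$
Average (9) and (10) over $y$ and apply Markov's inequality to each. Since $\frac13+\frac13+o(1)<1$, some realization in $\mathcal G$ satisfies
$$a:=\mathbb E_yP_\tau^y(\mathcal D_y)\ge1-\frac{15}{\sqrt D},\qquad b:=\mathbb E_y\widetilde P^y(\mathcal D_y)\le\frac{6(Q+1)}L .$$
Its average total variation error is at least $\alpha a-b$. For $\alpha=1$, data processing for the event $\{X\in\mathcal D_Y\}$ bounds the average divergence below by $a\log(1/b)-\log2$.

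For discriminator guidance, take the target of label $1$ and let $\rho_t$ be $L$ times the predicted probability of that label. Then use (9) and (10) with $y=1$, without averaging. ∎

### A.3 Proof of Theorem 2

**Polarization.** For a word $\sigma\in\{+,-\}^k$, define a random encoding $E_\sigma:\{0,1\}\to\{\pm1\}^{2^k}$ by
$$E_\emptyset(s)=(-1)^s,\qquad E_{\sigma+}(s)=(E_\sigma(s),E_\sigma(s)),\qquad E_{\sigma-}(s)=(E_\sigma(s\oplus u),E_\sigma(u)).$$
Here $u$ is a uniform bit, and all calls use independent randomness. Let $H_{\sigma,t}$ be the entropy, in bits, of a uniform $s$ given $E_\sigma(s)+\mathcal N(0,tI)$.

Up to equivalence of symmetric channels, these two operations are the polar transforms. We use three facts about them from [7, Eqs. (1), (7) and Lemma 8]. For a binary-input symmetric channel of entropy $H$:

- $H$ is at most the Bhattacharyya parameter;
- a uniformly chosen transform preserves the mean of $H$;
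- it multiplies the mean of $\sqrt{H(1-H)}$ by at most a universal constant $\kappa<1$, which we take rational.

These facts are stated for finite output alphabets. They extend to Gaussian outputs by nested symmetric quantization and martingale convergence. The Gaussian channel has Bhattacharyya parameter $e^{-1/(2t)}$. So, for uniform $\sigma$ and every $t$,
$$\mathbb E H_{\sigma,t}\le e^{-1/(2t)},\qquad\mathbb E\sqrt{H_{\sigma,t}(1-H_{\sigma,t})}\le\kappa^k/2 .\tag{11}$$
Put $J=\lfloor\kappa^{-k/4}\rfloor$ and $\gamma=J^{-4}$. For large $k$, Markov's inequality gives
$$\mathbb P(\gamma<H_{\sigma,t}<1-\gamma)\le J^2\kappa^k\le J^{-2}.\tag{12}$$

**Construction.** Let $f$ be the one-way permutation. Draw $\sigma$ and $S\in\{0,1\}^J$ independently and uniformly, and set
$$X_0=(E_\sigma(S_1),\dots,E_\sigma(S_J)),\qquad Y=(\sigma,f(S)).$$
The dimension $d=J2^k$ is polynomial in $J$. The two likelihoods of a block follow from the recursion for $E_\sigma$ in $O(2^k)$ operations. Summing over the $2^k$ words gives $\hat p_t$, its gradient and the posterior of $\sigma$ in polynomial time.

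Given $(x,\sigma)$, the bits of $S$ are independent. We can thus compute the most likely value $\widehat S$ and its posterior probability $q$. Define
$$\hat h_t(\sigma,z|x)=\mathbb P(\sigma|X_t=x)\Big[q\,\mathbf 1_{z=f(\widehat S)}+(1-q)2^{-J}\Big].$$
This proves the first claim.

**The excess loss.** The posterior of $\sigma$ is exact, so it suffices to bound the excess for $z$ given $\sigma$. Measure it in bits, and let $h_2$ be the binary entropy. The optimal loss is $JH_{\sigma,t}$. Our loss is at most $\mathbb E[h_2(q)+(1-q)J]\le J+1$. There are three cases.

- If $H_{\sigma,t}\le\gamma$, each bit is decoded with error at most $\gamma$. Then $\mathbb E(1-q)\le J^{-3}$, and the loss is at most $h_2(J^{-3})+J^{-2}$.
- If $H_{\sigma,t}\ge1-\gamma$, Pinsker's inequality shows that each bit is decoded correctly with probability at most $3/4$. By independence, $\mathbb Eq\le(3/4)^J$. The excess is at most $J\gamma+h_2((3/4)^J)$.
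- By (12), the remaining words contribute at most $(J+1)/J^2$.

Hence $\varepsilon_t=O(1/J)=O(d^{-c})$, uniformly in $t$.

**Hardness.** Let $\mathcal D_{\sigma,z}$ be the set of $x$ for which, at level $\tau$ and given $\sigma$, every block assigns posterior probability at least $2/3$ to the corresponding bit of $f^{-1}(z)$. If $H_{\sigma,\tau}\le\gamma$, Markov's inequality for the log-loss of each bit shows that $X_\tau\in\mathcal D_Y$ with conditional probability at least $1-2J\gamma$. By (11) and (12),
$$\mathbb P(X_\tau\in\mathcal D_Y)\ge1-e^{-1/(2\tau)}-o(1).$$

Given a uniform challenge $z$, draw $\sigma$, run the sampler on $(\sigma,z)$, and decode each block. This takes polynomial time, since the posteriors are needed only to accuracy $1/10$. It recovers $f^{-1}(z)$ whenever the output lies in $\mathcal D_{\sigma,z}$. That event must therefore have probability $o(1)$, which proves the third claim. ∎

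### A.4 Proof of Theorem 3

**Lemma 1.** *Let $R$ be the law of a Markov chain $(Z_1,\dots,Z_N)$, and let $V_k\ge0$ be integrable potentials. Let $\Pi\ll R$ be a path law, with density $\lambda_k$ on the first $k$ coordinates. For $B>0$, put $G=\{\lambda_k\le BW_{k-1}\text{ for all }k\}$. Without a budget, the output of Algorithm 1 is within total variation*
$$\mathbb E_R|\lambda_N-V_N|+\Pi(G^c)+\sqrt{NB/M}$$
*of the last marginal of $\Pi$. The expected number of queries is at most $MN(1+2\sum_{k<N}\mathbb E_RV_k)$.*

*Proof.* Give a particle $u$ at level $k$ the mass $m_u=1/(MW_{k-1})$. The masses of its children sum to $m_u$. By induction, for every function $g\ge0$ of a path,
$$\mathbb E\sum_{u\text{ at level }k}m_u\,g(u)=\mathbb E_R\,g(Z_{1:k}).\tag{13}$$
The expected population at level $k$ is thus $M\mathbb E_RW_{k-1}$. Since $W_{k-1}\le1+2\sum_{i<k}V_i$, the cost bound follows.

Let $f=\min(\lambda_N,V_N)\mathbf 1_G$ and $f_k=\mathbb E_R[f|Z_{1:k}]$. Then
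$$f_k\le\lambda_k\mathbf 1_{\lambda_k\le BW_{k-1}}\le BW_{k-1},$$
so $m_uf_k(u)\le B/M$. The sums $S_k=\sum_um_uf_k(u)$ over level $k$ form a martingale, with $S_0=\mathbb E_Rf\le1$. The particles of a level are conditionally independent given the earlier levels. Hence
$$\mathbb E(S_k-S_{k-1})^2\le\mathbb E\sum_u\big(m_uf_k(u)\big)^2\le B/M,$$
and $\operatorname{Var}S_N\le NB/M$.

For a set $\mathcal A$, let $T(\mathcal A)$ be the sum of $m_uV_N(u)$ over final particles in $\mathcal A$. Let $T$ be the total, so that $T\ge S_N$. The output lies in $\mathcal A$ with probability at least
$$\mathbb E\frac{T(\mathcal A)}{\max(1,T)}\ge\mathbb ET(\mathcal A)-\mathbb E(T-1)_+ .$$
By (13), $\mathbb ET(\mathcal A)\ge\Pi(Z_N\in\mathcal A)-\mathbb E_R(\lambda_N-V_N)_+$. Moreover,
$$\mathbb E(T-1)_+\le\mathbb E(T-S_N)+\mathbb E(S_N-1)_+\le\mathbb E_R(V_N-\lambda_N)_++\Pi(G^c)+\sqrt{NB/M}.$$
Combining these bounds proves the lemma. ∎

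For discriminator guidance, put $r_t=p_t(X_t)/\varphi_{1+t}(X_t)$, with $X_0\sim P$. For classifier guidance, put $r_t=p^Y_t(X_t)/\hat p_t(X_t)$, with $(X_0,Y)$ drawn from its joint law. Let $r_\infty=1$ and $I(\infty)=0$.

**Lemma 2.** *Let $0<s<t\le\infty$, $\theta\in(0,1/2]$ and $\ell>0$, and put $\Delta=I(s)-I(t)$. With probability at least $1-3e^{-\ell}$,*
$$\log(r_s/r_t)\le(1+3\theta)\Delta+(2+1/\theta)\ell .$$

*Proof.* For an initial law $\mu$, let $k^\mu$ be the conditional density of $X_s$ given $X_t$, evaluated along our trajectory. For $t=\infty$ it is the marginal density. Write $\mathcal N$ for the standard Gaussian law, and $P$ for the target, which is $P^Y$ in classifier guidance. By Bayes' rule,
$$\frac{r_s}{r_t}=\frac{k^{P}}{k^{\delta_{X_0}}}\cdot\frac{k^{\delta_{X_0}}}{k^{\mathcal N}}\cdot\frac{k^{\mathcal N}}{k^{\mathrm{ref}}},$$
where the reference is $\mathcal N$ for discriminator guidance and $\widehat P$ for classifier guidance. The first factor has mean one given $(X_0,Y,X_t)$. The third equals one or has mean one given $X_t$. Each of them exceeds $e^\ell$ with probability at most $e^{-\ell}$.

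Condition on $X_0$. The middle factor is a ratio of two Gaussian densities:

- the numerator has mean $X_0+\frac st(X_t-X_0)$ and variance $s(t-s)/t$;
- the denominator has mean $\frac{1+s}{1+t}X_t$ and variance $(1+s)(t-s)/(1+t)$.

The ratio of the variances is $1-b=e^{-2\Delta/d}$, where $b=(t-s)/(t(1+s))$. Substitution shows that the logarithm of the middle factor is $\Delta+\Xi$, with
$$\Xi=\tfrac12\big(\|\sqrt{1-b}\,\zeta+\sqrt b\,\omega\|^2-\|\zeta\|^2\big).$$
Here $\zeta\sim\mathcal N(0,I_d)$ is independent of
$$\omega=\sqrt{\tfrac{1+t}t}\Big(X_0-\frac{X_t}{1+t}\Big)\sim\mathcal N\big(aX_0,(1-a^2)I_d\big),\qquad a^2=\frac t{1+t}.$$
For $t=\infty$, the same formula holds with $b=1/(1+s)$ and $\omega=X_0$.

Put $c=\theta b(1+\theta)/(1+\theta b)<1$. Integrating over $\zeta$ gives
$$\mathbb Ee^{\theta\Xi}=(1+\theta b)^{-d/2}\,\mathbb Ee^{c\|\omega\|^2/2}.$$
Since $\|X_0\|^2\le d$,
$$\log\mathbb Ee^{c\|\omega\|^2/2}=-\frac d2\log\big(1-c(1-a^2)\big)+\frac{ca^2\|X_0\|^2}{2(1-c(1-a^2))}\le\frac d2\cdot\frac c{1-c}\le\frac d2\cdot\frac{\theta b}{1-\theta}.$$
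Using $\log(1+\theta b)\ge\theta b-\theta^2b/2$ and $db/2\le\Delta$, we get $\log\mathbb Ee^{\theta\Xi}\le3\theta^2\Delta$. Hence $\Xi>3\theta\Delta+\ell/\theta$ has probability at most $e^{-\ell}$. A union bound over the three factors concludes. ∎

**Lemma 3.** *Let $r_k,V_k>0$ for $0\le k\le N$, with $r_0=V_0=1$. Let $v>0$, and suppose that $\log(r_k/r_i)\le v(k-i)+s_0$ for all $i<k$. If $r_k>B'\max_{i<k}V_i$ for some $k\ge1$, then*
$$\sum_{i=1}^{N-1}\big(\log(r_i/V_i)-1\big)_+\ge\frac{(\log B'-s_0-1-v)_+^2}{2v}.$$

*Proof.* Put $a=\log B'-s_0$. For all $i<k$ we have $\log(r_i/V_i)>a-v(k-i)$. The case $i=0$ gives $vk>a$. The sum is therefore at least
$$\sum_{j\ge1}(a-1-vj)_+\ge\int_1^\infty(a-1-vx)_+\,dx,$$
which equals the stated bound. ∎

**Completing the proof.** Let $n=c_0D/\xi$ for a large universal constant $c_0$, and put
$$M=\lfloor Q/n^3\rfloor,\qquad B=M/n^3,\qquad\ell=3\log n,\qquad\theta=\sqrt{\log n/\log Q}.$$
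The hypothesis on $Q$ makes $\theta$ smaller than any prescribed constant. Apply Lemma 1 with $\Pi$ the exact law of $(X_{t_1},\dots,X_{t_N})$ under the target. We average all bounds over $U$ and $y$. The random offset gives
$$\mathbb E_U\sum_{k<N}\varepsilon_{t_k}=D\bar\varepsilon.\tag{14}$$

*The budget.* For discriminator guidance, (4) gives $\mathbb E_RV_k\le2+2\varepsilon_{t_k}$. For classifier guidance, $\sum_y\pi(y)V_k=1$. In both cases the expected cost is at most $CMD^2$. The budget is therefore exceeded with probability at most $C/n$. Also $\sqrt{NB/M}\le1/n$.

*The final weights.* For discriminator guidance, $\Pi$ and $R$ have the same forward transitions, so $\lambda_k=r_{t_k}$. By (4), $\mathbb E_R|\lambda_N-V_N|\le3\sqrt{\varepsilon_\tau}$.

For classifier guidance, let $R^*$ be the exact unconditional path law, and let $\Lambda_k$ be its density with respect to $R$ on the first $k$ coordinates. Then $\lambda_k=r_{t_k}\Lambda_k$. Applying (4) on the joint space of labels and points gives
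$$\mathbb E_y\|\Pi-V_NR\|_1\le\mathbb E_y\|\Pi-V_NR^*\|_1+\|R^*-R\|_1,$$
whose average is at most $3\sqrt{\varepsilon_\tau}+2\eta$. Under $R$, the sequence $\Lambda_k$ is a nonnegative martingale of mean one. By the maximal inequality, $\max_k\Lambda_k>n$ has $R$-probability at most $1/n$. Its average probability under $R^*=\mathbb E_y\Pi$ is thus at most $\eta+1/n$. For discriminator guidance, set $\Lambda_k=1$.

*The event $G$.* We have $I(t_k)-I(t_i)\le k-i$. By Lemma 2 and a union bound, outside probability $3N^2/n^3\le3/n$, the growth hypothesis of Lemma 3 holds with
$$v=1+3\theta,\qquad s_0=(2+1/\theta)\ell.$$
If it holds, if $\max_k\Lambda_k\le n$, and if $G$ fails, then Lemma 3 applies with $B'=B/n$. The potentials are almost surely positive under $\Pi$, because the errors are finite. Moreover,
$$\log B'-s_0-1-v\ge(1-C\theta)\log Q.$$
By (4) and (14), the sum in Lemma 3 has mean at most $D\bar\varepsilon$. Markov's inequality gives
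$$\mathbb E\,\Pi(G^c)\le\frac{2(1+3\theta)D\bar\varepsilon}{(1-C\theta)^2\log^2Q}+\eta+\frac4n .$$
Adding all the terms, and choosing $c_0$ so that those of order $1/n$ sum to at most $\xi$, proves the theorem. ∎

### A.5 Proof of Theorem 5

**Upper bound.** Let $R$ be the chain of prefixes. Put $V_k=\hat h_k(y|\cdot)/\pi(y)$ and $r_k=\lambda_k=h_k(y|\cdot)/\pi(y)$. For $i<k$,
$$\frac{r_k}{r_i}=\frac{\mathbb P(X_{i+1:k}|X_{1:i},Y)}{\mathbb P(X_{i+1:k}|X_{1:i})}\le\frac1{\mathbb P(X_{i+1:k}|X_{1:i})},$$
and the right side has mean at most $|\Sigma|^{k-i}$.

Take $n=N|\Sigma|$, $M=\lfloor Q/n^3\rfloor$ and $B=M/n^3$. Outside probability $1/n$, the growth hypothesis of Lemma 3 holds with $v=\log|\Sigma|$ and $s_0=3\log n$. The sum in that lemma has mean at most $N\varepsilon$, and $\log B-s_0-1-v=(1-o(1))\log Q$. The budget is exceeded with probability $O(1/n)$. Lemma 1 therefore bounds the error by
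$$(2+o(1))\frac{D\varepsilon}{\log^2Q}+3\sqrt\varepsilon+O(1/n).$$

**Lower bound.** We may assume $\log Q\le D^{2/3}$, since otherwise the claimed value is $o(1)$. Put $k=\lceil\log(NQ)/\log|\Sigma|\rceil$ and $L=|\Sigma|^k$. Then $\log L=(1+o(1))\log Q$ and $k=o(N)$.

Let $X$ be uniform on $\Sigma^N$. Use its first $b=\lceil2\log_{|\Sigma|}N\rceil$ tokens to select a position $s\in\{b,\dots,N-k\}$, as evenly as possible. Each position then has probability $(1+o(1))/N$. Let $Y=\psi(X_{s+1:s+k})$, where $\psi$ is a uniformly random bijection onto $L$ labels.

The classifier is uniform until this block is complete, and exact afterwards. If a prefix contains $j<k$ tokens of the block, the true posterior is uniform on $|\Sigma|^{k-j}$ labels, and the excess loss is $j\log|\Sigma|$. So, for every $\psi$ and every prefix length, the excess cross-entropy is at most
$$\frac{1+o(1)}N\sum_{j<k}j\log|\Sigma|\le(1+o(1))\frac{\log^2Q}{2D}.$$

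Each query reveals at most one value of $\psi$. The output thus has the requested label with probability at most $(Q+1)/L=o(1)$, on average over $\psi$. Finally, mix the targets with the model and the classifier with the uniform prediction, as in Appendix A.2. Choosing the largest admissible $\alpha\le1$ gives an error of at least $\min\{1,2D\varepsilon/\log^2Q\}-o(1)$. ∎
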